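\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\allowdisplaybreaks

\newcommand{\s}{^\star}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\uc}{u_{\rm c}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Where exact asymptotics break down]{Where exact asymptotics break down in an\\ infinite-server system with overdispersed input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heemskerk and Mandjes gave exact tail asymptotics, in a fast and a slow regime, for an infinite-server system driven by a light-tailed L\'evy process. This paper examines how far these results reach, for service times without an atom at zero. In the fast regime, with time scaled by $n^f$, a stretched-exponential moment of order $1/f$ can replace light tails, and we find the sharp constant. In the slow regime the departures can create a finite critical level above which the square-root prefactor is lost. For driftless light-tailed input with a log-convex L\'evy density we identify the prefactor above this level, up to a vanishing relative shift in its argument. For Gamma input the prefactors that occur there are precisely those of the form $\e^{-(1+o(1))H}$, with $H$ concave and sublinear and $\e^{-H}$ integrable. Again for Gamma input, the L\'evy model is within a bounded factor of the underlying resampling model below the critical level, whereas above it their ratio is not polynomially bounded in the number of slots. The boundary cases are not treated.

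\medskip\noindent
{\sc AMS Subject Classification.} Primary: 60K25; 60F10. Secondary: 60G51.

\medskip\noindent
{\sc Keywords.} Infinite-server system $\circ$ Overdispersion $\circ$ Exact asymptotics $\circ$ Lower bounds $\circ$ Condensation.
\end{abstract}

\maketitle

\section{Introduction}
Arrival counts at service systems typically vary more than a Poisson process allows. One way to reproduce this {\it overdispersion}, due to Heemskerk, van Leeuwaarden and Mandjes \cite{HLM}, is to draw a new, independent arrival rate in every time slot. When the resulting stream feeds an infinite-server system, the number of jobs present is mixed Poisson. A staffing rule for a high service level has to control the tail of that distribution.

This tail has been studied under a scaling in which the number of jobs grows as $n$ and the number of slots as $\varphi_n$. Let $\xi_n(u)$ be the probability that at least $un$ jobs are present. Heemskerk, Kuhn and Mandjes \cite{HKM} found its exact asymptotics for $\varphi_n=n$. Building on their analysis of the arrival process \cite{HMa}, Heemskerk and Mandjes \cite{HM} then treated the {\it fast} regime $\varphi_n\gg n$ and the {\it slow} regime $\varphi_n\ll n$. Their formulas consist of the Chernoff bound, whose exponent has finitely many sublinear terms, and a prefactor of order $n^{-1/2}$ or $\varphi_n^{-1/2}$, as in \cite{BR}. They rest on three ingredients: the input is light-tailed, a suitable exponential twist exists, and the resampled rates are replaced by an increasing L\'evy process $B(\cdot)$.

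The contribution of this paper is to locate the point at which each ingredient gives way. Throughout, the service-time distribution $F$ satisfies $F(0)=0$; no regularity is imposed on it.
\begin{itemize}
\item[$\circ$] {\it Light tails.} Let $\varphi_n=n^f$ with $f>1$. We give an explicit constant $\lambda\s(u)$ such that the fast-regime formula holds if $\E\exp(\lambda B(1)^{1/f})$ is finite for some $\lambda>\lambda\s(u)$. If this moment is infinite for some $\lambda<\lambda\s(u)$, then even the exponential decay rate is wrong (Thm.~\ref{T1}).
\item[$\circ$] {\it The twist.} In \cite{HM} its existence is inferred from rarity and convexity. In the slow regime, however, it does not exist for large $n$ if $u$ exceeds a critical level $\uc$. This level can be finite for the Gamma input of \cite{HM}, for instance with Weibull service times of shape less than one. For driftless light-tailed input with a log-convex L\'evy density and $u>\uc$, we express the prefactor through an explicit function, up to a vanishing relative shift in its argument (Thm.~\ref{T2}). The shift can be dropped under a doubling condition, but not in general. For Gamma input the prefactor is $\exp(-(1+o(1))H(\varphi_n))$, with $H$ concave and sublinear and $\e^{-H}$ integrable, and {\it every} such $H$ can be produced by changing $F$ on an arbitrarily small neighborhood of zero (Thm.~\ref{T3}).
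\item[$\circ$] {\it The L\'evy model.} For Gamma input in the slow regime, the tail probabilities of the L\'evy model and the resampling model are within a bounded factor of each other if $u<\uc$. If $u>\uc$, then, whatever $F$ is, the former exceeds the latter by more than any power of the number of slots, along a subsequence of these numbers (Thm.~\ref{T4}).
\end{itemize}
As an illustration, take standard Gamma input and $F(s)=\sqrt s$ on $[0,1]$. The mean level is $\frac13$ and $\uc=1$. For $u>1$ the prefactor is of order $\varphi_n^{-2}$, and the L\'evy model overestimates the resampling model by a factor $\exp((\frac23(u-1)+o(1))\sqrt{\varphi_n})$. We make no claims at the two thresholds themselves.

All our lower bounds come from a single burst of arrivals, which is a classical mechanism. The competition between one large jump and a collective deviation under stretched-exponential tails goes back to Linnik (see \cite{IL}) and Nagaev \cite{NAG}; Thm.~\ref{T1} uses their truncation method. Sums of i.i.d.\ terms outside the Cram\'er zone are studied by Borovkov and Mogul'skii \cite{BM}. Denisov, Dieker and Shneer \cite{DDS} prove local big-jump asymptotics and observe that twisting turns these into light-tailed results, which is the route we take to Thm.~\ref{T2}; Wu and Xu \cite{WX} give the version for L\'evy processes. The results of \cite{DDS,WX} require the tail to be insensitive to shifts of the size of the typical fluctuations, and this fails for general $F$. Lemma~\ref{L1} below does without insensitivity. For exponentially distributed rates the resampling model is a sum of independent geometric variables, as is the ideal Bose gas, and $\uc$ plays the role of the critical density; see Chatterjee and Diaconis \cite{CD}. That a few extreme weights can govern the large deviations of a weighted sum is also known from Gaussian quadratic forms \cite{BGR}.

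Section~\ref{S2} fixes the model and the change of measure. Sections~\ref{S3} and \ref{S4} deal with the fast and slow regime, and Section~\ref{S5} with the resampling model. Section~\ref{S6} works out two examples.

\section{Model, scaling, and change of measure}\label{S2}
We use the setting of \cite{HM}, but do not yet assume light tails. Let $A(\cdot)$ be a unit-rate Poisson process. Let $B(\cdot)$ be an independent increasing L\'evy process with L\'evy measure $\Pi\ne0$, mean $b:=\E B(1)<\infty$, and logarithmic moment generating function (l-mgf) $\beta(\tau):=\log\E\e^{\tau B(1)}$. Write $\bar F:=1-F$, so that $\bar F(0+)=1$. With $\varphi_n\psi_n=n$ and $\varphi_n\to\infty$, put
\[X_n:=\int_0^{\varphi_n}\bar F(s/\varphi_n)\,\dd B(s),\qquad N_n:=A(\psi_nX_n),\qquad\xi_n(u):=\PP(N_n\ge un),\]
where $u>c:=b\int_0^1\bar F(s)\,\dd s$. The l-mgf of $X_n$ is $\varphi_nz(\tau)$, with
\[z(\tau):=\int_0^1\beta(\tau\bar F(s))\,\dd s.\]
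We may therefore identify $X_n$ with $X(\varphi_n)$, for an increasing L\'evy process $X(\cdot)$ with mean $c$ and L\'evy measure $\Pi_F$ given by
\begin{equation}\label{PiF}
\Pi_F((x,\infty))=\int_0^1\Pi\big((x/\bar F(s),\infty)\big)\,\dd s\le\Pi((x,\infty)).
\end{equation}

Let $k_n:=\lceil un\rceil$, and let $\psi_nT_n$ be the $k_n$-th epoch of $A(\cdot)$. Then $\xi_n(u)=\PP(X_n\ge T_n)$. For $\tau>0$ with $z(\tau)<\infty$, define
\[\delta_n(\tau):=\E\e^{\tau(X_n-T_n)}=\e^{\varphi_nz(\tau)}(1+\tau/\psi_n)^{-k_n},\]
and let $\Q_\tau$ have density $\e^{\tau(X_n-T_n)}/\delta_n(\tau)$. This gives the factorization
\begin{equation}\label{fact}
\xi_n(u)=\delta_n(\tau)\,\Delta_n(\tau),\qquad\Delta_n(\tau):=\E_{\Q_\tau}\big(\e^{-\tau(X_n-T_n)};\,X_n\ge T_n\big)\le1.
\end{equation}
Here $\delta_n(\tau)$ is the Chernoff bound that results from twisting $N_n$ by $\vt=\log(1+\tau/\psi_n)$, and we call $\Delta_n(\tau)$ the {\it prefactor}. Under $\Q_\tau$ the process $X(\cdot)$ has L\'evy measure $\e^{\tau x}\Pi_F(\dd x)$, and $T_n$ is an independent Gamma variable with shape $k_n$ and rate $\psi_n+\tau$.

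Below, $\eta$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

\section{Fast regime}\label{S3}
In this section $\varphi_n=n^f$ with $f>1$. As in \cite{HM}, we write $\vt\s:=\log(u/c)$, $\chi^+:=-I(c)$ and $m_+:=\lfloor f/(f-1)\rfloor$, where
\[I(v):=u\log(u/v)-u+v\quad(0<v\le u),\qquad I(v):=0\quad(v\ge u).\]
Thus $\PP(A(nv)\ge un)=\e^{-nI(v)+o(n)}$. The two quantities to be compared are
\[\lambda_B:=\sup\big\{\lambda\ge0:\E\exp(\lambda B(1)^{1/f})<\infty\big\},\qquad\lambda\s(u):=\sup_{y>0}\frac{I(c)-I(c+y)}{y^{1/f}}.\]
By convexity $I(c)-I(c+y)\le\min\{(u/c-1)y,I(c)\}$. Together with the choice $y=u-c$, this gives
\begin{equation}\label{lam}
I(c)\,(u-c)^{-1/f}\le\lambda\s(u)\le(u/c-1)^{1/f}I(c)^{1-1/f}.
\end{equation}
We use that $\E\exp(\lambda B(1)^{1/f})<\infty$ if and only if $\int_1^\infty\exp(\lambda x^{1/f})\,\Pi(\dd x)<\infty$; this is \cite[Thm.~25.3]{SATO}, the integrand being submultiplicative. The argument has two parts:
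\begin{itemize}
\item[$\circ$] If $\lambda_B<\lambda\s(u)$, one jump of size about $y\varphi_n$ saves more on the Poisson deviation than it costs.
\item[$\circ$] If $\lambda_B>\lambda\s(u)$, the jumps up to $1/\psi_n$ produce the formula of \cite{HM}, and the others are negligible.
\end{itemize}

\subsection{Lower bound}
Suppose that $\lambda_B<\lambda\s(u)$. Since $I$ is continuous and $\bar F(0+)=1$, there are $y>0$, $\lambda>\lambda_B$, $\ve\in(0,c)$ and $\sigma\in(0,1)$ such that, with $y_1:=y/\bar F(\sigma)$,
\[\lambda y_1^{1/f}+I(c-\ve+y)<I(c).\]
As $\lambda>\lambda_B$, there are arbitrarily large $x$ with $\Pi((x,\infty))\ge\exp(-\lambda x^{1/f})$. For such an $x$, take $n$ with $y_1n^f\le x<y_1(n+1)^f$. Then (\ref{PiF}) yields
\[\Pi_F((y\varphi_n,\infty))\ge\sigma\exp\big(-\lambda y_1^{1/f}(n+1)\big).\]
The jumps of $X(\cdot)$ exceeding $y\varphi_n$ are independent of the remaining part of $X_n$. That part equals $X_n$ with probability tending to $1$, because $c<\infty$. By the law of large numbers it is thus at least $(c-\ve)\varphi_n$ with probability tending to $1$. Requiring in addition one jump above $y\varphi_n$, we obtain
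\[\limsup_{n\to\infty}\frac1n\log\xi_n(u)\ge-\lambda y_1^{1/f}-I(c-\ve+y)>\chi^+.\]

\subsection{Exact asymptotics without light tails}
Suppose that $\lambda\s(u)<\lambda<\lambda_B$. Then all cumulants $c_1=c,c_2,\ldots$ of $X(1)$ are finite. Put
\[V(\vt,\psi):=\sum_{j=1}^{m_+}\frac{c_j}{j!}\,\psi^{j-1}(\e^\vt-1)^j-u\vt.\]
At $(\vt\s,0)$ we have $\partial_\vt V=0$ and $\partial_\vt^2V=u$. Hence $\partial_\vt V=0$ has an analytic solution $\vt(\psi)$ with $\vt(0)=\vt\s$. We set $\vt_n:=\vt(\psi_n)$ and $V_n:=V(\vt_n,\psi_n)$, and define $\bar v_k$ by
\begin{equation}\label{vbar}
V(\vt(\psi),\psi)=\chi^++\sum_{k=2}^{m_+}\bar v_k\psi^{k-1}+O(\psi^{m_+}).
\end{equation}
For light-tailed $B(\cdot)$ these are the coefficients of \cite{HM}, since then $n^{-1}\log\E\e^{\vt N_n}-u\vt$ equals $V(\vt,\psi_n)+O(\psi_n^{m_+})$ near $\vt\s$. Note that $n\psi_n^{m_+}\to0$.

Write $X_n=S_n+Y_n$, where $Y_n$ is the sum of the jumps exceeding $1/\psi_n=n^{f-1}$. By (\ref{PiF}) and $\lambda<\lambda_B$,
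\begin{equation}\label{epsn}
\ve_n:=\varphi_n\int_{(1/\psi_n,\infty)}\exp(\lambda x^{1/f})\,\Pi_F(\dd x)\le C\exp(-\eta n^{1-1/f}).
\end{equation}
\begin{itemize}
\item[$\circ$] {\it Small jumps.} Let $\tilde\gamma_n$ be the l-mgf of $\tilde N_n:=A(\psi_nS_n)$. In the L\'evy--Khintchine formula, expand $\exp(\psi_n(\e^\vt-1)x)$ up to order $m_+$, using $\psi_nx\le1$. By (\ref{epsn}) the truncated moments may be replaced by the full ones, so that
\begin{equation}\label{gam}
\tilde\gamma_n(\vt)-un\vt=nV(\vt,\psi_n)+O(\varphi_n\psi_n^{m_++1})+O(\ve_n)=nV(\vt,\psi_n)+o(1),
\end{equation}
uniformly on compact subsets of ${\mathbb C}$. Let $\tilde\Q_n$ be the law of $\tilde N_n$ twisted by $\vt_n$. By (\ref{gam}), the characteristic function of $(\tilde N_n-un)/\sqrt n$ under $\tilde\Q_n$ converges to $\e^{-u\theta^2/2}$.

The variable $\tilde N_n$ is compound Poisson on the integers. Its unit jumps have intensity $(c+o(1))n$, which the twist turns into $(u+o(1))n$. The characteristic function is therefore bounded in modulus by $\exp(-\frac12un(1-\cos(\theta/\sqrt n)))\le\e^{-\eta\theta^2}$ for $|\theta|\le\pi\sqrt n$. By Fourier inversion, $\sqrt{2\pi un}\,\tilde\Q_n(\tilde N_n=k_n+j)$ is uniformly bounded and tends to $1$ for fixed $j$. Summing against $\e^{-\vt_nj}$ over $j\ge0$ gives
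\begin{equation}\label{small}
\PP(\tilde N_n\ge un)\sim\frac{\e^{-\vt\s(k_n-un)}}{(1-\e^{-\vt\s})\sqrt{2\pi un}}\,\e^{nV_n}.
\end{equation}
\item[$\circ$] {\it Large jumps.} For every $\vt\ge0$,
\[\log\PP(N_n\ge un\,|\,Y_n=y\varphi_n)\le\tilde\gamma_n(\vt)-un\vt+ny(\e^\vt-1).\]
Fix $y_0>0$ such that $yu/c\le\lambda y^{1/f}$ for $y\le y_0$. For such $y$ take $\vt=\vt_n$. By (\ref{gam}), the right-hand side is at most $nV_n+\lambda ny^{1/f}+1$ for large $n$. For $y>y_0$ take $\vt=\max\{\log(u/(c+y)),0\}\in[0,\vt\s]$. Uniformly in $y$, the right-hand side is then
\[-nI(c+y)+o(n)\le n\chi^++\lambda\s(u)\,ny^{1/f}+o(n),\]
which for large $n$ is again at most $nV_n+\lambda ny^{1/f}+1$. Now $ny^{1/f}=Y_n^{1/f}$, and $x\mapsto x^{1/f}$ is subadditive. Consequently
\[\PP(N_n\ge un,\,Y_n>0)\le\e^{nV_n+1}\,\E\big(\exp(\lambda Y_n^{1/f});\,Y_n>0\big)\le\e^{nV_n+1}(\e^{\ve_n}-1).\]
By (\ref{epsn}) this is negligible compared with (\ref{small}).
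\end{itemize}
Since $0\le\xi_n(u)-\PP(\tilde N_n\ge un)\le\PP(N_n\ge un,\,Y_n>0)$, we have proved the following.

\begin{theorem}\label{T1}
Let $\varphi_n=n^f$ with $f>1$, and let $b<\infty$, $F(0)=0$ and $u>c$.
\begin{itemize}
\item[(i)] If $\lambda_B>\lambda\s(u)$, then, with $\bar v_k$ as in {\rm(\ref{vbar})},
\[\xi_n(u)\sim\frac{\e^{-\vt\s(k_n-un)}}{(1-\e^{-\vt\s})\sqrt{2\pi un}}\exp\left(\chi^+n+\sum_{k=2}^{m_+}\bar v_k\varphi_n\psi_n^{\,k}\right).\]
\item[(ii)] If $\lambda_B<\lambda\s(u)$, then $\limsup_{n\to\infty}n^{-1}\log\xi_n(u)>\chi^+$.
\end{itemize}
\end{theorem}

For integer $un$, the formula in (i) is that of \cite[Thm.~1]{HM}. By (\ref{lam}), $\lambda\s(u)$ is positive and finite, and it tends to $0$ as $u\downarrow c$ and to $\infty$ as $u\to\infty$. So the formula holds for all $u>c$ if and only if $\lambda_B=\infty$, and for some $u>c$ if and only if $\lambda_B>0$. If, for instance, $-\log\PP(B(1)>x)$ is of order $x^\gamma$ with $\gamma\in(0,1)$, it holds at every level when $f>1/\gamma$ and at none when $f<1/\gamma$.

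\section{Slow regime}\label{S4}
From now on $\psi_n\to\infty$, at an arbitrary rate, and $\mu:=\sup\{\tau:\beta(\tau)<\infty\}$ lies in $(0,\infty)$. We proceed in three steps:
\begin{itemize}
\item[$\circ$] We identify the level above which the twist does not exist, and there apply (\ref{fact}) with $\tau=\mu$.
\item[$\circ$] Under $\Q_\mu$ the process $X(\cdot)$ is heavy-tailed, and the prefactor is a local large-deviation probability. We estimate it by conditioning on the largest jump.
\item[$\circ$] For Gamma input we reverse the question, and construct $F$ from a prescribed prefactor.
\end{itemize}

\subsection{The critical level}
As $\bar F(0+)=1$, the function $z$ is finite below $\mu$ and infinite above $\mu$. Define
\[\uc:=z'(\mu-)=\int_0^1\beta'(\mu\bar F(s))\,\bar F(s)\,\dd s\in(c,\infty],\]
with $\beta'(\mu):=\beta'(\mu-)$. The twist of \cite{HM} solves $(1+\tau/\psi_n)z'(\tau)=u$. If $u<\uc$, the solution exists and converges to the root $\tau\s\in(0,\mu)$ of $z'(\tau)=u$. If $u>\uc$, then for large $n$ there is no solution, and $\delta_n(\mu)$ is the best Chernoff bound. Because of the integration over $s$, the level $\uc$ can be finite even when $\beta'(\mu)=\infty$, that is, when the arrival process can be twisted to any level.

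In the rest of this section $d:=u-\uc>0$, and we impose the following.

\begin{assumption}\label{A1}
The process $B(\cdot)$ has no drift, and $\Pi(\dd x)=\e^{-\mu x}g(x)\,\dd x$, where $g$ is positive and log-convex on $(0,\infty)$, with $\log g(x)=o(x)$ as $x\to\infty$.
\end{assumption}

This covers Gamma, inverse Gaussian and tempered stable processes, and compound Poisson processes with hyperexponential jumps. We have $z(\mu)\le\mu\uc<\infty$, and under $\Q:=\Q_\mu$ the process $X(\cdot)$ is driftless with L\'evy density
\begin{equation}\label{nu}
\nu(x):=\int_0^1\exp\left(-\mu x\frac{F(s)}{\bar F(s)}\right)g\left(\frac x{\bar F(s)}\right)\frac{\dd s}{\bar F(s)};
\end{equation}
integrands of this type are read as $0$ where $\bar F(s)=0$. The function $\nu$ is positive, finite (as $g$ is non-increasing) and, by H\"older's inequality, log-convex. Moreover $\int_0^\infty x\nu(x)\,\dd x=\uc<\infty$. The right derivative $q$ of $-\log\nu$ is therefore positive and non-increasing. It tends to $0$, because $z$ is infinite above $\mu$. In particular $\nu(x)=\e^{-o(x)}$.

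\subsection{Analysis of the prefactor}
Define $R_t(x):=\E_\Q(\mu\e^{-\mu(X(t)-x)};X(t)\ge x)\le\mu$, so that
\begin{equation}\label{DR}
\Delta_n(\mu)=\mu^{-1}\,\E_\Q R_{\varphi_n}(T_n).
\end{equation}
The next lemma uses only the properties of $\nu$ just listed.

\begin{lemma}\label{L1}
Let $0<\ve<d/4$. As $t\to\infty$, uniformly in $|x-ut|\le\ve t$,
\[(1-o(1))\,t\,\nu((d+4\ve)t)\le R_t(x)\le(1+o(1))\,t\,\nu((d-4\ve)t).\]
\end{lemma}

\begin{proof}
Put $\theta:=(d-4\ve)/(d-3\ve)$ and choose $\rho>1$ with $\theta_1:=\rho^2\theta<1$. For $h>0$ let
\[M(h):=\int_{\{w:\,q(w)\ge h\}}w\,\e^{\theta_1hw}\,\nu(w)\,\dd w.\]
If $q(w)\ge h$, then $\e^{\theta_1hw}\nu(w)\le\nu((1-\theta_1)w)$, since $q$ is non-increasing. By dominated convergence, $M(h)\to\uc$ as $h\downarrow0$. Fix $y_0>0$ such that $M(h)\le\uc+\ve/2$ for all $h\le q(y_0)$.

Let $J_t$ be the maximum of $y_0$ and all jumps of $X(\cdot)$ in $[0,t]$. The Mecke formula \cite[Thm.~4.1]{LP} states that the expected sum of a non-negative function of a jump and the remaining jumps is found by integrating that jump against $t\nu(y)\,\dd y$, with the remaining jumps following their original law. Applied to the largest jump, it shows that the law of $X(t)$ on $\{J_t>y_0\}$ has density
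\begin{equation}\label{mecke}
p_t(x):=t\,\E_\Q\big(\nu(x-X(t));\,x-X(t)>J_t\big).
\end{equation}
Hence
\[0\le R_t(x)-\int_0^{\ve t}\mu\e^{-\mu v}p_t(x+v)\,\dd v\le\mu\e^{-\mu\ve t}+\mu\,\Q(J_t=y_0).\]
The right-hand side is exponentially small in $t$, while $\nu(Ct)=\e^{-o(t)}$. It thus suffices to prove both bounds for $p_t(x)$, uniformly in $|x-ut|\le2\ve t$.

With probability tending to $1$ we have $|X(t)-\uc t|\le\ve t$ and $J_t\le\ve t$. On that event $J_t<x-X(t)\le(d+3\ve)t$, and the lower bound follows from (\ref{mecke}).

For the upper bound, put $D:=(d-3\ve)t$ and $Z_t:=X(t)-(\uc+\ve)t$, and suppose that $y:=x-X(t)>J_t$. If $y\ge\theta D$, then $\nu(y)\le\nu(\theta D)$. Otherwise
\[\nu(y)\le\nu(\theta D)\,\e^{q(y)(\theta D-y)}\le\nu(\theta D)\,\e^{\theta q(J_t)(D-y)},\]
and $D-y\le\min\{Z_t,D\}$. As $\theta D=(d-4\ve)t$, we obtain
\[p_t(x)\le t\,\nu((d-4\ve)t)\,\E_\Q W_t,\qquad W_t:=\exp\big(\theta q(J_t)\min\{Z_t^+,D\}\big).\]
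Since $\Q(W_t=1)\to1$, it remains to show that $\E_\Q W_t^\rho$ is bounded in $t$.

The event $\{q(J_t)\ge h\}$ is empty for $h>q(y_0)$. For $h\le q(y_0)$, it forces all jumps to lie in $\{w:q(w)\ge h\}$. Using $\e^v-1\le v\e^v$, we find in the latter case
\[\E_\Q\big(\e^{\theta_1hZ_t};\,q(J_t)\ge h\big)\le\exp\big(\theta_1ht\,(M(h)-\uc-\ve)\big)\le\e^{-\theta_1\ve ht/2}.\]
Let $h_j:=\rho^j/t$ for $j\ge0$. If $q(J_t)<h_0$ or $Z_t\le0$, then $W_t^\rho\le\e^d$. If $h_j\le q(J_t)<h_{j+1}$ and $Z_t>0$, then $W_t^\rho\le\e^{\theta_1h_jZ_t}$. Therefore
\[\E_\Q W_t^\rho\le\e^d+\sum_{j\ge0}\e^{-\theta_1\ve\rho^j/2}<\infty.\qedhere\]
\end{proof}

Under $\Q$ the variable $T_n$ is a sum of $k_n$ i.i.d.\ exponentials, with total mean $(u+o(1))\varphi_n$. So $\Q(|T_n-u\varphi_n|>\ve\varphi_n)\le2\e^{-\eta n}\le2\e^{-\eta\varphi_n}$ for large $n$, which is negligible compared with $\nu(C\varphi_n)$. By (\ref{DR}) and Lemma~\ref{L1}, for every small $\ve>0$ and all large $n$,
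\[(1-\ve)\,\nu((d+\ve)\varphi_n)\le\mu\Delta_n(\mu)/\varphi_n\le(1+\ve)\,\nu((d-\ve)\varphi_n).\]
As $\nu$ is continuous, there is a sequence $d_n\to d$ with $\Delta_n(\mu)\sim\varphi_n\nu(d_n\varphi_n)/\mu$.

Since $\nu$ is decreasing with a finite first moment, $x^2\nu(x)\to0$. Hence $\varphi_n\Delta_n(\mu)\to0$, and eventually $|\log(\varphi_n\nu(d\varphi_n))|\ge\frac12|\log\nu(d\varphi_n)|$. To assess the effect of the shift, use $xq(x)\le2\log(\nu(x/2)/\nu(x))$ to obtain
\[\left|\log\frac{\nu(d_n\varphi_n)}{\nu(d\varphi_n)}\right|\le|d_n-d|\,\varphi_n\,q(d\varphi_n/2)=o(1)\cdot\log\frac{\nu(d\varphi_n/4)}{\nu(d\varphi_n/2)}.\]
This is always $o(|\log\nu(d\varphi_n)|)$, and it is $o(1)$ if $\nu(x)/\nu(2x)$ stays bounded. We arrive at the following result.

\begin{theorem}\label{T2}
Let $\varphi_n,\psi_n\to\infty$, let Assumption~\ref{A1} hold, and let $F(0)=0$ and $u>\uc$. Then, with $\nu$ as in {\rm(\ref{nu})}, there is a sequence $d_n\to d=u-\uc$ such that
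\[\xi_n(u)\sim\frac{\varphi_n}\mu\,\nu(d_n\varphi_n)\,\e^{\varphi_nz(\mu)}\left(1+\frac\mu{\psi_n}\right)^{-k_n}.\]
The prefactor satisfies $\Delta_n(\mu)=o(1/\varphi_n)$ and $\log\Delta_n(\mu)\sim\log(\varphi_n\nu(d\varphi_n))$. If in addition $\liminf_{x\to\infty}\nu(2x)/\nu(x)>0$, then one can take $d_n=d$.
\end{theorem}

Expanding $\log(1+\mu/\psi_n)$ produces sublinear terms $\bar w_k\varphi_n\psi_n^{-k}$ as in \cite[Thm.~2]{HM}, now with $\bar w_k=u(-\mu)^{k+1}/(k+1)$. The prefactor, on the other hand, is never of order $\varphi_n^{-1/2}$.

\begin{remark}
In the balanced regime $\psi_n=1$, the variable $T_n/\varphi_n$ concentrates at $u/(1+\mu)$ under $\Q$. The same proof gives Thm.~\ref{T2} with $d:=u/(1+\mu)-\uc$, provided this is positive.\hfill$\Diamond$
\end{remark}

\subsection{Which prefactors occur}
Let $B(\cdot)$ be the Gamma process with shape $r$ and rate $\mu$, so that $g(x)=r/x$ and $\beta(\tau)=-r\log(1-\tau/\mu)$. Then
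\begin{equation}\label{L}
\nu(x)=\frac rx\,L(\mu x),\qquad L(x):=\int_0^1\e^{-xF(s)/\bar F(s)}\,\dd s,\qquad\uc=\frac r\mu\int_0^1\frac{\bar F(s)}{F(s)}\,\dd s.
\end{equation}
Let ${\mathcal H}$ be the class of concave increasing $H:[0,\infty)\to[0,\infty)$ with $H(x)=o(x)$ and $\int_0^\infty\e^{-H(x)}\dd x<\infty$. The function $L$ is log-convex and decreasing, with $L\le1$, $\log L(x)=o(x)$ and $\int_0^\infty L(x)\,\dd x=\mu\uc/r$. So $x\mapsto-\log L(\mu dx)$ belongs to ${\mathcal H}$, and by Thm.~\ref{T2},
\begin{equation}\label{logL}
\log\Delta_n(\mu)\sim\log L(\mu d\varphi_n).
\end{equation}
Conversely, let $H\in{\mathcal H}$. Let $F_0$ be a distribution with $F_0(0)=0$ and critical level $\uc(F_0)<u$, and let $\sigma\in(0,1)$ be small enough that $F_0(\sigma)<1$. Note that $F_0(\sigma)>0$ by (\ref{L}).
\begin{itemize}
\item[$\circ$] We first approximate $\e^{-H}$ by a sum of exponentials, using tangent lines as is done for entire functions of prescribed growth \cite{CK}. For large integers $j$, let $x_j$ solve $H(x_j)=j$, and let $q_j>0$ be the right derivative of $H$ at $x_j$. Then $q_j\downarrow0$ and $H_j(x):=j+q_j(x-x_j)\ge H(x)$. With $\pi_j:=j^{-2}\e^{-H_j(0)}$ and $j_0$ large, put
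\[L_0(x):=\sum_{j\ge j_0}\pi_j\e^{-q_jx}=\sum_{j\ge j_0}j^{-2}\e^{-H_j(x)}\le2\e^{-H(x)}.\]
In particular $\sum\pi_j$ and $\sum\pi_j/q_j$ are finite. For large $x$, the term $j=\lceil H(x)\rceil$ has $H_j(x)\le j$, so that $L_0(x)\ge(H(x)+1)^{-2}\e^{-H(x)-1}$. Thus $-\log L_0(x)\sim H(x)$.
\item[$\circ$] Next we encode $L_0$ in the shortest service times. Let $s_j:=\sum_{i\ge j}\pi_i$ and
\[u_0:=\frac r\mu\int_{s_{j_0}}^1\frac{\bar F_0(\max\{s,\sigma\})}{F_0(\max\{s,\sigma\})}\,\dd s\le\uc(F_0),\qquad v:=\frac{u-u_0}{1+r\sum_{j\ge j_0}\pi_j/q_j}.\]
As $j_0\to\infty$, the number $v$ stays bounded away from $0$. We can therefore fix $j_0$ such that $s_{j_0}<\sigma$ and $q_{j_0}/(\mu v)\le F_0(\sigma)/\bar F_0(\sigma)$. Define a distribution function by $F(0):=0$, by $F(s):=F_0(\max\{s,\sigma\})$ for $s\ge s_{j_0}$, and by
\[F(s)/\bar F(s):=q_j/(\mu v)\quad\text{for }s\in[s_{j+1},s_j),\ j\ge j_0.\]
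By (\ref{L}) its critical level is $u_0+rv\sum_{j\ge j_0}\pi_j/q_j=u-v$, so that $d=v$. Moreover $L(\mu dx)=L_0(x)+O(\e^{-\eta x})\sim L_0(x)$.
\end{itemize}
In view of (\ref{logL}), this proves the following characterization.

\begin{theorem}\label{T3}
Let $B(\cdot)$ be a Gamma process and $\varphi_n,\psi_n\to\infty$.
\begin{itemize}
\item[(i)] If $F(0)=0$ and $u>\uc$, then there is an $H\in{\mathcal H}$ such that
\begin{equation}\label{H}
\xi_n(u)=\delta_n(\mu)\exp\big(-(1+o(1))H(\varphi_n)\big).
\end{equation}
\item[(ii)] Let $F_0(0)=0$ and $u>\uc(F_0)$. For every $H\in{\mathcal H}$ and $\sigma>0$ there is a distribution $F$, equal to $F_0$ on $[\sigma,\infty)$, for which $F(0)=0$, $u>\uc(F)$, and {\rm(\ref{H})} holds.
\end{itemize}
\end{theorem}

The class ${\mathcal H}$ contains $p\log(1+x)$ for $p>1$ and $x^\gamma$ for $\gamma\in(0,1)$. By taking concave majorants, one sees that every function that is $o(x)$ is eventually dominated by a member of ${\mathcal H}$. Hence the lower bound $\xi_n(u)\ge\delta_n(\mu)\,\e^{-o(\varphi_n)}$ is the best one that holds for all $F$.

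\begin{remark}
The shift in Thm.~\ref{T2} cannot always be dropped; the reason is the square-root effect of \cite{NAG}. Take the $F$ constructed above for $H(x)=x^\gamma$ with $\gamma\in(\frac12,1)$. Then $-\log\nu(x)\sim(x/d)^\gamma$. So $X(1)$ has finite variance under $\Q$, and $q(x)\ge x^{-1}\log(\nu(x)/\nu(2x))\ge\eta x^{\gamma-1}$ for large $x$. Write $t=\varphi_n$. The event
\[(u-\ve)t<T_n<ut+\sqrt t,\qquad3\sqrt t<X(t)-\uc t<4\sqrt t,\qquad J_t\le\ve t\]
has $\Q$-probability bounded away from $0$. By (\ref{DR}) and (\ref{mecke}), $\Delta_n(\mu)\ge\eta t\,\nu(dt-\sqrt t)$, and $\nu(dt-\sqrt t)/\nu(dt)\ge\exp(\sqrt t\,q(dt))\to\infty$.\hfill$\Diamond$
\end{remark}

\section{Resampled arrival rates}\label{S5}
We stay in the slow regime with Gamma input, and let $K:=\varphi_n$ be an integer. In the resampling model of \cite{HLM}, scaled as in \cite[Eqn.~(2)]{HKM}, the role of $X_n$ is played by
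\[\hat X_n:=\sum_{\ell=1}^K\omega_\ell\Lambda_\ell,\qquad\omega_\ell:=K\int_{(\ell-1)/K}^{\ell/K}\bar F(s)\,\dd s,\]
with the $\Lambda_\ell$ i.i.d.\ copies of $B(1)$. This is $X_n$ with $\bar F$ replaced by the step function $\bar F_K$ that equals $\omega_\ell$ on $((\ell-1)/K,\ell/K]$. We write $\hat\xi_n$, $\hat z_n$, $\hat\delta_n$ and $\hat\Delta_n$ for the corresponding quantities, which again satisfy (\ref{fact}).

\subsection{Below the critical level}
Let $c<u<\uc$, and let $\tau_n\to\tau\s$ solve $Kz'(\tau)=k_n/(\psi_n+\tau)$. Put $\epsilon_\ell:=F(\ell/K)-F((\ell-1)/K)$, so that $K\int_0^1|\bar F-\bar F_K|\,\dd s\le\sum_\ell\epsilon_\ell\le1$.

After twisting by $\tau_n$, both $X_n-T_n$ and $\hat X_n-T_n$ have mean $O(1)$ and variance $(z''(\tau\s)+o(1))K$. The third derivatives of their l-mgfs are $O(K)$ on a complex neighborhood of $0$, so both obey the central limit theorem. Since $\bar F$ and $\bar F_K$ exceed $\frac12$ on a fixed interval, both characteristic functions are bounded in modulus by $(1+\eta\theta^2)^{-\eta K}$. By Fourier inversion, both densities, multiplied by $(2\pi Kz''(\tau\s))^{1/2}$, are uniformly bounded and converge pointwise to $1$. Hence $\Delta_n(\tau_n)\sim\hat\Delta_n(\tau_n)$, and
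\[\log\frac{\xi_n(u)}{\hat\xi_n(u)}=K\int_0^1\big(\beta(\tau_n\bar F(s))-\beta(\tau_n\bar F_K(s))\big)\,\dd s+o(1).\]
Expand $\beta$ around $\tau_n\omega_\ell$ in the $\ell$-th slot. The linear term integrates to $0$, so the first term on the right lies between $0$ and $C\sum_\ell\epsilon_\ell^2\le C\max_\ell\epsilon_\ell$. It is thus bounded, and it vanishes in the limit if $F$ is continuous.

\subsection{Above the critical level}
Let $d=u-\uc>0$. A burst in the L\'evy model can be placed at the very end of the most recent slot, whereas resampling spreads it over the whole slot. To exploit this for an arbitrary $F$, the slot length has to be chosen with care. Define
\[G_j:=2^j\int_0^{2^{-j}}F(s)\,\dd s,\]
which is positive and decreases to $0$. In Appendix~\ref{APP} we show that there are an infinite set ${\mathcal J}\subset{\mathbb N}$, an integer $i_0$, and numbers $w_i>0$ with $\sum_i2^{-i}/w_i<\infty$, such that
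\begin{equation}\label{sel}
G_i-G_{j+1}\ge w_i\quad(i_0\le i\le j,\ j\in{\mathcal J}),\qquad\lim_{j\to\infty,\,j\in{\mathcal J}}\frac{2^j(G_j-G_{j+1})}j=\infty.
\end{equation}
Let $K=2^j\to\infty$ with $j\in{\mathcal J}$, and put $h:=G_j-G_{j+1}$. Then $\omega_1=1-G_j$ and $Kh/\log K\to\infty$. We use the two twists
\[\tau_1:=\frac\mu{\omega_1+h},\qquad\tau_2:=\frac\mu{\omega_1+h/2}.\]
They satisfy $\mu<\tau_1<\tau_2<\mu/\omega_1$, both tend to $\mu$, and $\tau_2-\tau_1\ge\mu h/2$.

Let $s\in(2^{-i},2^{-i+1}]$ with $1\le i\le j$, and let $\omega$ be $\bar F(s)$ or $\bar F_K(s)$. Then $\omega\le1-F(2^{-i})\le1-G_i$, so that
\[\mu-\tau_1\omega\ge\mu-\tau_2\omega\ge\mu\,(G_i-G_j+h/2)\ge\tfrac12\mu\,(G_i-G_{j+1}).\]
This is at least $\frac12\mu w_i$ for $i\ge i_0$, and it is bounded away from $0$ for $i<i_0$ and $j$ large. As $\beta'(\tau)=r/(\mu-\tau)$, dominated convergence yields
\begin{equation}\label{dom}
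\int_{1/K}^1\beta'(\tau_1\bar F(s))\,\bar F(s)\,\dd s\to\uc,\qquad\int_{1/K}^1\beta'(\tau_2\bar F_K(s))\,\bar F_K(s)\,\dd s\to\uc.
\end{equation}
\begin{itemize}
\item[$\circ$] {\it Upper bound for the resampling model.} The first slot contributes at most $2r/(\mu Kh)\to0$ to $\hat z_n'(\tau_2)$, so $\hat z_n'(\tau_2)\to\uc$ by (\ref{dom}). On $[\tau_1,\tau_2]$ the derivative of $\log\hat\delta_n$ is at most $K\hat z_n'(\tau_2)-k_n/(\psi_n+\tau_2)=-(d+o(1))K$. Hence, for large $K$,
\begin{equation}\label{up}
\hat\xi_n(u)\le\hat\delta_n(\tau_2)\le\hat\delta_n(\tau_1)\,\e^{-\mu dKh/4}.
\end{equation}
\item[$\circ$] {\it Lower bound for the L\'evy model.} We have $X_n\ge X'+X''$, with the independent terms
\[X':=\bar F(K^{-2})\,B(1/K),\qquad X'':=\int_1^K\bar F(s/K)\,\dd B(s).\]
From $G_{j+1}\ge(1-2/K)F(K^{-2})$ it follows that $\mu/\bar F(K^{-2})\le\tau_1+C/K$. Requiring a jump with size in $[v+1,v+2]$ shows that $\PP(B(1/K)\ge v)\ge\eta\e^{-\mu v}/(K(v+2))$ for $v\ge0$. So $\PP(X'\ge y)\ge\eta K^{-2}\e^{-\tau_1y}$ for $0\le y\le2uK$, and
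\[\xi_n(u)\ge\eta K^{-2}\,\E\big(\e^{\tau_1(X''-T_n)};\,0\le T_n-X''\le2uK\big).\]
Twist $X''-T_n$ by $\tau_1$. Then $T_n/K\to u$ in probability, and the mean of $X''/K$ tends to $\uc$ by (\ref{dom}). By Markov's inequality, the event in the last display has twisted probability at least $1-\uc/u-o(1)$. Finally, Jensen's inequality in each of the slots $2,\ldots,K$ gives
\[\E\e^{\tau_1(X''-T_n)}\ge(1-\tau_1\omega_1/\mu)^r\,\hat\delta_n(\tau_1)\ge h^r\,\hat\delta_n(\tau_1)\ge K^{-r}\,\hat\delta_n(\tau_1).\]
\end{itemize}
Together with (\ref{up}) this shows that $\xi_n(u)/\hat\xi_n(u)\ge\eta K^{-2-r}\e^{\mu dKh/4}$. Since $Kh/\log K\to\infty$, the following dichotomy is established.

\begin{theorem}\label{T4}
Let $B(\cdot)$ be a Gamma process and $F(0)=0$. Let $\varphi_n,\psi_n\to\infty$, with $\varphi_n$ an integer.
\begin{itemize}
\item[(i)] If $c<u<\uc$, then $\xi_n(u)/\hat\xi_n(u)$ is bounded away from $0$ and $\infty$. It tends to $1$ if $F$ is continuous.
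\item[(ii)] If $u>\uc$ and the sequence $\varphi_n$ contains all large powers of $2$ (as does $\lfloor n^f\rfloor$ for $0<f<1$), then
\[\limsup_{n\to\infty}\frac{\log\big(\xi_n(u)/\hat\xi_n(u)\big)}{\log\varphi_n}=\infty.\]
\end{itemize}
\end{theorem}

Above $\uc$, therefore, no refinement of the asymptotics of the L\'evy model can approximate the resampling model to within a polynomial factor.

\section{Examples}\label{S6}
The service-time distributions in \cite[Section~5]{HM} satisfy $F(s)=O(s)$ as $s\downarrow0$. With Gamma input they have $\uc=\infty$ by (\ref{L}), so the numerical results there are unaffected. We give two nearby cases, both in the slow regime, in which $\uc$ is finite.

\subsection{Weibull and Gamma distributed jobs}
Let the input be Gamma, and let $F(s)\sim\kappa s^a$ as $s\downarrow0$, with $\kappa>0$ and $a\in(0,1)$. This includes Weibull and Gamma service times of shape $a$. By (\ref{L}), $\uc<\infty$. For $F(s)=\min\{s^a,1\}$ one finds $\uc/c=(1+a)/(1-a)$, so the critical level can be arbitrarily close to the mean in relative terms. Let $d=u-\uc>0$.
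\begin{itemize}
\item[$\circ$] {\it L\'evy model.} Substituting $s=vx^{-1/a}$ in (\ref{L}) gives $L(x)\sim\Gamma(1+1/a)(\kappa x)^{-1/a}$. Thm.~\ref{T2} applies with $d_n=d$, and
\begin{equation}\label{ex1}
\xi_n(u)\sim\frac{r\,\Gamma(1+1/a)}{\mu d\,(\kappa\mu d\,\varphi_n)^{1/a}}\exp\left(-r\varphi_n\int_0^1\log F(s)\,\dd s\right)\left(1+\frac\mu{\psi_n}\right)^{-un}.
\end{equation}
\item[$\circ$] {\it Resampling model.} We let the first slot absorb the excess, as the ground state does in \cite[Lemma~3.4]{CD}. Put $\hat\tau:=\mu/\omega_1$ and $U:=\sum_{\ell\ge2}\omega_\ell\Lambda_\ell$, and let $\zeta_K$ be the l-mgf of $U$. Since $1-\omega_1\sim F(1/K)/(1+a)$ and $1-\omega_\ell\ge F((\ell-1)/K)$, we have $\omega_1-\omega_\ell\ge\eta(\ell/K)^a$ for $\ell\ge2$ and large $K$. By dominated convergence, for a small enough $\eta_0>0$,
\begin{equation}\label{zeta}
\zeta_K'(\tau)/K\to\uc\quad\text{uniformly in }\tau\in[\mu-\eta_0K^{-a},\,\hat\tau+\eta_0K^{-a}].
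\end{equation}
Let $\hat\Q$ be the twist of $U-T_n$ by $\hat\tau$, and let $\Psi(v):=\e^v\,\PP(\mu\Lambda_1\ge v)$. Conditioning on $U$ and $T_n$ gives
\[\hat\xi_n(u)=\e^{\zeta_K(\hat\tau)}(1+\hat\tau/\psi_n)^{-k_n}\,\E_{\hat\Q}\Psi\big(\hat\tau(T_n-U)\big).\]
By (\ref{zeta}) and Chernoff bounds, $\hat\Q(|T_n-U-dK|>\ve K)\le C\exp(-\eta K^{1-a})$ for each $\ve>0$. As $\Psi(v)\le C(1+v^+)^r$, this event is negligible by the Cauchy--Schwarz inequality. Using $\Psi(v)\sim v^{r-1}/\Gamma(r)$ as $v\to\infty$, we conclude that
\begin{equation}\label{ex2}
\hat\xi_n(u)\sim\frac{(\mu dK)^{r-1}}{\Gamma(r)}\prod_{\ell=2}^K\left(1-\frac{\omega_\ell}{\omega_1}\right)^{-r}\left(1+\frac\mu{\omega_1\psi_n}\right)^{-un}.
\end{equation}
\item[$\circ$] {\it Comparison.} The oscillations of $\log F$ over the slots $2,\ldots,K$ add up to $O(\log K)$, and $K\int_0^{1/K}|\log F(s)|\,\dd s=O(\log K)$. So $\zeta_K(\mu)=Kz(\mu)+O(\log K)$. By (\ref{zeta}), moving $\tau$ from $\mu$ to $\hat\tau$ lowers $\zeta_K(\tau)-k_n\log(1+\tau/\psi_n)$ by $(d+o(1))K(\hat\tau-\mu)$, and $\hat\tau-\mu\sim\mu\kappa K^{-a}/(1+a)$. Hence (\ref{ex1}) and (\ref{ex2}) yield, along the full sequence,
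\[\log\frac{\xi_n(u)}{\hat\xi_n(u)}\sim\frac{\mu\kappa\,(u-\uc)}{1+a}\,\varphi_n^{1-a}.\]
\end{itemize}
The illustration in the introduction is the case $r=\mu=1$ and $F(s)=\min\{\sqrt s,1\}$.

\subsection{Exponential jobs with inverse Gaussian input}
Let $\bar F(s)=\e^{-\kappa s}$ and $g(x)=rx^{-3/2}$, so that $\beta(\tau)=2r\sqrt\pi(\sqrt\mu-\sqrt{\mu-\tau})$. Here $\beta'(\mu)=\infty$, so the arrival process has no critical level. The infinite-server system does have one:
\[\uc=\frac{\beta(\mu)-\beta(\mu\e^{-\kappa})}{\kappa\mu}=\frac{2c}{\sqrt{1-\e^{-\kappa}}}.\]
From (\ref{nu}) we get $\nu(x)\sim rx^{-5/2}/(\mu\kappa)$. For $u>\uc$, Thm.~\ref{T2} therefore gives
\[\xi_n(u)\sim\frac r{\mu^2\kappa\,(u-\uc)^{5/2}}\,\varphi_n^{-3/2}\,\e^{\varphi_nz(\mu)}\left(1+\frac\mu{\psi_n}\right)^{-un}.\]

\appendix
\section{Choice of the slot lengths}\label{APP}
Here we prove (\ref{sel}). By (\ref{L}), $\uc<\infty$ means that $\int_0^1\dd s/F(s)<\infty$. As $G_j\ge\frac12F(2^{-j-1})$, it follows that $\sum_j2^{-j}/G_j<\infty$. In particular $a_j:=2^jG_j/j$ is unbounded. Call $j$ a {\it drop} if $G_{j+1}\le G_j/\sqrt2$.
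\begin{itemize}
\item[$\circ$] Suppose that there are infinitely many drops. If $j$ is a drop and $i\le j$, then $G_i-G_{j+1}\ge G_i/4=:w_i$. If $j\ge3$ is not a drop, then $a_{j+1}/a_j>\sqrt2\,j/(j+1)>1$. So $a_j$ is also unbounded along the drops. Any set ${\mathcal J}$ of drops along which $a_j\to\infty$ satisfies (\ref{sel}), with $i_0=1$.
\item[$\circ$] Suppose that there are finitely many drops. Then $G_j\ge\eta2^{-j/2}$. So $b_j:=G_j-2^{-2j/3}$ is positive from some $i_0$ on, and it tends to $0$. The set ${\mathcal J}$ of all $j\ge i_0$ with $b_{j+1}\le\min_{i_0\le i\le j}b_i$ is therefore infinite. For $j\in{\mathcal J}$ and $i_0\le i\le j$,
\[G_i-G_{j+1}\ge2^{-2i/3}-2^{-2(j+1)/3}\ge\tfrac14\,2^{-2i/3}=:w_i.\]
Since $\sum_i2^{-i}/w_i<\infty$ and $2^jw_j/j\to\infty$, (\ref{sel}) holds in this case too.
\end{itemize}

\end{document}
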